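# A universal bound on non-Gaussianity in bearings-only tracking of a constant-velocity target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most bearings-only (BO) trackers describe the target by a mean and a covariance, and are judged against the Cramér–Rao bound. We show that both practices are justified up to constants, without any limit or observability condition. Let a planar constant-velocity target have a Gaussian prior in Cartesian coordinates, let the ownship follow any predetermined path, and let the bearing errors be independent von Mises variables of scale at most one radian. We prove that the expected Kullback–Leibler divergence of the exact posterior from its moment-matched Gaussian is below an absolute constant. The constant does not depend on the path, the prior, the number of bearings or their accuracy. With probability $1-\delta$ over the prior and the noise, the posterior mean attains the Cramér–Rao accuracy, and the posterior covariance obeys an explicit formula, both up to a factor that depends only on $\delta$. At any fixed tolerance and confidence, a bounded number of Gaussian components represents the posterior, and a bounded number of moments certifies its Gaussianity. The results extend to trajectories that are affine in $d$ Gaussian parameters, with constants depending on $d$. For a target with white-noise acceleration, we obtain the weaker divergence bound $O(\log n)$ after $n$ bearings. The constants are not evaluated numerically.

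## I. Introduction

A moving platform (the ownship) listens to another vessel (the target) and records the direction from which its sound arrives. The target's position and velocity must be inferred from these noisy bearings. The exact answer is a posterior distribution, which a practical tracker replaces by one Gaussian or a few.

Modified Polar Coordinates [1] and Log-Polar Coordinates (LPC) [2] are common settings for this replacement. Xiourouppa, Mikhin, Humphries and Maclean [3] asked when it can be defended. They derived all moments of an initially Gaussian LPC state after an instant ownship turn, and proposed the third and fourth moments as monitors. Their examples include both nearly Gaussian distributions and strongly skewed ones, the latter for a nearby, poorly located target. Related diagnostics and Gaussian splitting methods appear in [4], [5].

This leaves a basic question open. How far from Gaussian can the exact posterior be, after any number of manoeuvres and measurements?

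Existing guarantees require favourable conditions. Batch estimators are asymptotically normal and efficient for a fixed observable geometry [6], [7]. Finite-sample Laplace approximation bounds need control of third derivatives and a well-separated likelihood maximum [8]. Bounds for Gaussian and ensemble filters treat a single prediction and measurement [9], or a nearly linear model [10]. A recent criterion for the Bayes risk to have the Cramér–Rao order assumes a global inverse bound [11]. These hypotheses do not hold uniformly in BO tracking, where the range may be unobservable and the derivatives of the bearing diverge at a close pass. Log-concave distributions are always within a bounded divergence of a Gaussian in fixed dimension [12], but the BO posterior is generally not log-concave.

Our main result, Theorem 1, is that the BO posterior nevertheless obeys such a bound, in expectation and with exponential tails. We assume a trajectory that is affine in $d$ Gaussian parameters, a predetermined ownship path, and independent von Mises errors of scale at most one radian. The bound then depends on $d$ alone. The theorem also determines the posterior covariance up to constants and shows that the posterior mean reaches the Cramér–Rao scale in probability. We know of no earlier bound of either kind that is uniform over geometries, sample sizes and noise levels.

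Section II sets out the model, and Section III proves the main result. Section IV treats Gaussian sums, moment monitors, feedback, other priors and process noise. Section V states what remains open. All results concern the exact posterior, rather than the output of a particular Kalman Filter.

## II. Bearings-Only Tracking Along an Arbitrary Path

### A. Target Motion and Measurements

Identify the plane with $\mathbb C$, so that the argument of a relative position is its bearing. The target trajectory is described by a Gaussian vector $x\in\mathbb R^d$. After an affine change of parameters, $x$ has the standard Gaussian density $\varphi$.

At measurement $k=1,\dots,n$, the position of the target relative to the ownship is
$$
Z_k(x)=A_kx+b_k=e^{\rho_k(x)+i\beta_k(x)}. \tag{1}
$$
Here $A_k:\mathbb R^d\to\mathbb C$ is real-linear, $b_k\in\mathbb C$, and $(A_k,b_k)\ne(0,0)$. Write $r_k=|Z_k|$ for the range and $u_k=Z_k/r_k$ for the line of sight. All bearings are defined on the open set
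$$
\Omega=\{x: Z_k(x)\neq0\text{ for every }k\},
$$
whose complement is a finite union of proper affine subspaces.

The measurements $y_k$ lie on the unit circle. Given $x$, they are independent with von Mises densities
$$
p(y_k\mid x)\propto\exp\left(-\frac{|y_k-u_k(x)|^2}{2\sigma_k^2}\right),\qquad 0<\sigma_k\le1. \tag{2}
$$
This is the circular counterpart of a Gaussian bearing error with standard deviation $\sigma_k$.

A *scenario* is any deterministic choice of $n$ and $(A_k,b_k,\sigma_k)_{k\le n}$. The ownship path enters only through $b_k$, and is unrestricted. Several sensors are allowed.

For a constant-velocity target with a non-degenerate prior, $d=4$ and the current Cartesian state is an invertible affine image of $x$. Each Gaussian change of target velocity at a known time adds two parameters.

Let $f_y$ be the posterior density, with mean $\mu$ and covariance $\Sigma$. We measure its non-Gaussianity by
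$$
\operatorname{NG}(f_y)=\operatorname{KL}\big(f_y\,\|\,\mathcal N(\mu,\Sigma)\big).
$$
This is the smallest divergence from any Gaussian, and it is invariant under invertible affine maps. Unless stated otherwise, probabilities refer to the joint law of $x$ and $y$.

### B. A Local Norm in Log-Polar Form

The usual information matrix of BO tracking is
$$
J(x)=\sum_{k}\sigma_k^{-2}\,\nabla\beta_k(x)\nabla\beta_k(x)^{\mathsf T}.
$$
It agrees with the Fisher information of (2) up to an absolute factor. For $x\in\Omega$, define the norm
$$
\|v\|_x^2=|v|^2+v^{\mathsf T}J(x)v+\max_k\big(\nabla\rho_k(x)\cdot v\big)^2. \tag{3}
$$
The three terms describe the prior, the change in all bearings, and the largest change in a log-range. Let $V(x)$ be the volume of the unit ball of this norm. We write $|K|$ for the volume of a set $K$, and $\omega_d$ for that of the Euclidean unit ball.

### C. Cartesian Coordinates Versus Log-Polar Coordinates

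Although (3) is naturally written in LPC, non-Gaussianity has no universal bound in those coordinates. An instant turn subtracts $\Delta v\,e^{-\rho-i\beta}$ from $\dot\rho+i\dot\beta$. This map has unit Jacobian [3, Prop. 1], so it preserves entropy. A Gaussian LPC state with covariance $\Sigma^-$ therefore acquires non-Gaussianity
$$
\tfrac12\log\big(\det\Sigma^+/\det\Sigma^-\big),
$$
where $\Sigma^+$ is the covariance after the turn. This entropy comparison is familiar from orbit prediction [13].

Suppose that the two rates have covariance $\varepsilon^2I$ and are independent of $(\beta,\rho)$. The expression becomes $\frac12\log\det(I+\varepsilon^{-2}R_0)$, where $R_0\ne0$ is the residual covariance of the subtracted term after linear regression on $(\beta,\rho)$. It diverges as $\varepsilon\to0$. In Cartesian coordinates, the same turn is a translation and changes nothing.

### D. Constants and Tail Bounds

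The letter $c$ denotes an absolute constant. The letter $C$ denotes a constant that depends only on $d$ and is bounded by a polynomial in $d$. Both may change from line to line.

We call a random variable $W$ *controlled* if, in every scenario,
$$
\mathbb P\big(W>C(1+t)\big)\le e^{-t}\qquad(t\ge0).
$$
Equivalently, $\mathbb E e^{W_+/C}\le2$ for another $C$, where $W_+=\max(W,0)$. A sum or maximum of two controlled variables is controlled, as are $CW$ and any conditional expectation of $W$. If $X\ge0$ and $\mathbb EX\le e^C$, then $\log X$ is controlled by Markov's inequality.

## III. Universal Bounds for the Posterior Distribution

### A. The Main Result

**Theorem 1 (Shape and size of the posterior).** *There is a constant $C$, at most polynomial in $d$, such that every scenario of Section II-A satisfies*
$$
\mathbb E\operatorname{NG}(f_y)\le C.
$$
*Moreover, let $0<\delta<1$ and $\Lambda=(e/\delta)^C$. With probability at least $1-\delta$:*

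1. $\operatorname{NG}(f_y)\le\log\Lambda$;
2. $\Lambda^{-1}|\Sigma^{-1/2}v|\le\|v\|_x\le\Lambda|\Sigma^{-1/2}v|$ *for all* $v\in\mathbb R^d$;
3. $\|\mu-x\|_x\le\Lambda$.

On this event,
$$
\Sigma\preceq\Lambda^2\big(I+J(x)\big)^{-1},\qquad
(\mu-x)^{\mathsf T}\big(I+J(x)\big)(\mu-x)\le\Lambda^2.
$$
The matrix $(I+J(x))^{-1}$ is the Cramér–Rao matrix at the true trajectory, with the prior information included. Thus, at a fixed confidence level, no scenario makes the error arbitrarily larger than the Cramér–Rao prediction. This is a statement about quantiles, not mean square error.

Three examples explain the form of the theorem.

- *The divergence need not vanish with the noise.* Take one bearing of $Z_1=x_1+ix_2$. As $\sigma_1\to0$, the posterior component along the measured direction tends to a Rayleigh law. Independent copies show that $C$ must grow at least linearly in $d$.
- *The last term of (3) is needed.* Take $d=1$ and $Z_k=x-k/n$, so that the ownship runs through the target. Then $J=0$ on $\Omega$. Yet, for $x\in(0,1)$, the reversal of the bearing locates the target to order $1/n$.
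- *The type of sensor matters.* One precise range measurement of $x_1+ix_2$ produces a thin ring, whose non-Gaussianity is unbounded as the noise decreases.

The main difficulty is to show that trajectories with similar bearings have comparable ranges at all $n$ measurements at once. A union bound would depend on $n$. We avoid it using three geometric lemmas and an iteration over scales, and prove the theorem in Section III-D.

### B. Geometry of Similar Trajectories

For $x,x'\in\Omega$, define
$$
D(x,x')^2=|x-x'|^2+\sum_k\frac{|u_k(x)-u_k(x')|^2}{\sigma_k^2},
\qquad
M(x,x')=\max_k\frac{|A_k(x'-x)|}{r_k(x)}.
$$
The function $D$ is a metric on $\Omega$. Its balls $B(x,R)=\{x'\in\Omega:D(x,x')<R\}$ are open and bounded. The quantity $M$ is the largest displacement as a multiple of the range, and it makes sense for all $x'\in\mathbb R^d$.

**Lemma 1 (Metric and local norm).** *Let $x\in\Omega$.*

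*(a) If $\|v\|_x,\|v'\|_x\le\frac12$, then $x+v,x+v'\in\Omega$ and*
$$D(x+v,x+v')\le4\|v-v'\|_x.$$

*(b) For every $x'\in\Omega$,*
$$\|x'-x\|_x\le\big(1+M(x,x')\big)\big(1+D(x,x')\big).$$

*Proof.* Put
$$
\zeta_k(v)=A_kv/Z_k(x)=\nabla\rho_k\cdot v+i\,\nabla\beta_k\cdot v.
$$
Then $Z_k(x+v)=Z_k(x)(1+\zeta_k(v))$. Since $\sigma_k\le1$, we have $|\zeta_k(v)|\le\|v\|_x$.

For (a), let $v_0$ lie between $v$ and $v'$, and put $v_1=v-v'$. Then $|1+\zeta_k(v_0)|\ge\frac12$. The derivative of $\beta_k$ at $x+v_0$ in the direction $v_1$ satisfies
$$
\left|\operatorname{Im}\frac{\zeta_k(v_1)}{1+\zeta_k(v_0)}\right|
\le2|\operatorname{Im}\zeta_k(v_1)|+4|\operatorname{Re}\zeta_k(v_1)|\,|\operatorname{Im}\zeta_k(v_0)|.
$$
The speed of the segment in the metric $D$ is therefore at most
$$
2\|v_1\|_x+4\|v_1\|_x\|v_0\|_x\le4\|v_1\|_x.
$$
Integration proves (a).

For (b), take $\zeta_k=\zeta_k(x'-x)$. Then
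$$
|\operatorname{Im}\zeta_k|=|1+\zeta_k|\,\big|\sin(\beta_k(x')-\beta_k(x))\big|
\le(1+M)\,|u_k(x')-u_k(x)|.
$$
Hence $\|x'-x\|_x^2\le(1+M)^2D^2+M^2$, which implies (b). ∎

The identity used in (b) also underlies modified-gain filters [14]. The next lemma uses the convexity of an angular error constraint, which is standard in multiple-view geometry [15].

**Lemma 2 (Balls are nearly convex).** *For $z\in\Omega$ and $R>0$,*
$$
\Omega\cap\operatorname{conv}B(z,R)\subset B(z,2\sqrt d\,R).
$$

*Proof.* By Carathéodory's theorem, a point $x$ of the left-hand set is a convex combination of $x_0,\dots,x_d\in B(z,R)$. Fix $k$ and put $\ell=\max_j|u_k(x_j)-u_k(z)|$.

If $\ell<\sqrt2$, the directions within distance $\ell$ of $u_k(z)$ span a convex sector. This sector contains every $Z_k(x_j)$, and hence $Z_k(x)$. Thus $|u_k(x)-u_k(z)|\le\ell$. If $\ell\ge\sqrt2$, then $|u_k(x)-u_k(z)|\le2\le\sqrt2\,\ell$.

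In both cases,
$$
|u_k(x)-u_k(z)|^2\le2\sum_j|u_k(x_j)-u_k(z)|^2.
$$
The Euclidean term obeys the same inequality. Summing gives $D(x,z)^2<2(d+1)R^2\le4dR^2$. ∎

**Lemma 3 (Close passes in a convex set).** *Let $K\subset\mathbb R^d$ be non-empty, open, bounded and convex. Suppose that $K\cap\Omega$ has $D$-diameter at most $R$, where $R\ge1$. Put $M_K(x)=\sup_{x'\in K}M(x,x')$. Then*
$$
\frac1{|K|}\int_K\sqrt{1+M_K(x)}\,dx\le7d^2R.
$$

*Proof.* By John's theorem [16], there are affine coordinates in which $K$ contains the open unit ball and lies in the ball of radius $d$. Let $e_1,\dots,e_d$ be their axis vectors. We measure lengths and volumes in these coordinates, leaving the functions $D$ and $M$ unchanged.

The coordinates of a difference of two points of $K$ have absolute sum at most $2d^{3/2}$. Consequently, $M_K(x)>t$ implies
$$
r_k(x)<s|A_ke_j|\quad\text{for some }j,k,\qquad s=2d^{3/2}/t. \tag{4}
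$$

Fix $j$ and a chord of $K$ parallel to $e_j$. Almost every such chord has only finitely many points outside $\Omega$. We claim that the points of this chord satisfying (4) for this $j$ have total length at most $7sR^2$. This is clear if the chord has length at most $6s$. Otherwise, choose points $x_-,x_+\in\Omega$ on it, within distance $s$ of its two ends.

Suppose that (4) holds for an index $k$ at a point $x$ at least $3s$ from both ends. Then
$$
Z_k(x_\pm)=Z_k(x)\pm\tau_\pm A_ke_j,\qquad\tau_\pm\ge2s.
$$
These two vectors point within $30^\circ$ of $\pm A_ke_j$, respectively. Therefore $|u_k(x_+)-u_k(x_-)|^2\ge3$. Since $D(x_+,x_-)\le R$ and $\sigma_k\le1$, at most $R^2/3$ indices can behave in this way.

For each index, (4) holds on an interval of length at most $2s$. The total length is thus at most $6s+2sR^2/3\le7sR^2$, as claimed.

Let $K_j$ be the projection of $K$ along $e_j$. The chord length is a concave function on $K_j$ and reaches at least $2$. Comparison with a cone gives $|K|\ge2|K_j|/d$, where $|K_j|$ is the $(d-1)$-dimensional volume. Integrating over chords and summing over $j$, we obtain
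$$
\frac{|\{x\in K:M_K(x)>t\}|}{|K|}\le\frac{7sR^2d^2}{2}\le\frac{7d^4R^2}{t}.
$$
Integration of this tail bounds the average of $\sqrt{1+M_K}$ by $1+2\sqrt7\,d^2R\le7d^2R$. ∎

### C. Simultaneous Control of All Ranges

Lemma 3 concerns a typical point of a fixed convex set. We need it for a set centred on the true trajectory, which moves with that trajectory. Define
$$
M_R(x)=\sup_{x'\in B(x,R)}M(x,x').
$$

We first record a crude bound. Let $M_*(x)=\max_k\|A_k\|/r_k(x)$, using the operator norm. Some real projection of $Z_k$ is Gaussian with standard deviation $\|A_k\|$. Bounding its density gives
$$
M(x,x')\le M_*(x)|x-x'|,\qquad\mathbb P(M_*>s)\le n/s. \tag{5}
$$
The following proposition removes the dependence on $n$.

**Proposition 1 (Range control).** *There is $C_1\le C$ such that, in every scenario and for all $R\ge1$ and $t\ge0$,*
$$
\mathbb P\Big(\log\big(1+M_R(x)\big)>C_1(t+\log 2R)\Big)\le e^{-t}.
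$$

*Proof.* Let $E\subset\Omega$ have prior probability at least $e^{-t}$. In this proof, $x$ is drawn from the prior conditioned on $E$. Its density $\nu$ satisfies $\nu\le e^t\varphi$. For $R\ge1$, put
$$
F(R)=\mathbb E\log\frac{|B(x,R)|}{|B(x,1)|},\qquad
G(R)=\mathbb E\log\big(1+M_R(x)\big).
$$

*Step 1: ranges control volumes.* Lemma 1 gives
$$
|B(x,1)|\ge4^{-d}V(x),\qquad|B(x,R)|\le\big(2R(1+M_R(x))\big)^dV(x).
$$
Hence
$$
0\le F(R)\le d\,G(R)+d\log8R. \tag{6}
$$
By (5), both $F$ and $G$ are finite and grow at most logarithmically in $R$. For now, the constants in this growth bound may depend on the scenario and on $t$.

*Step 2: volume growth controls ranges.* Put $q=5\sqrt d$. Fix $z\in\Omega$ and let $K=\operatorname{conv}B(z,2R)$. For every $x\in B(z,R)$, Lemma 2 and the triangle inequality give
$$
B(x,R)\subset K\cap\Omega\subset B(z,4\sqrt d\,R)\subset B(x,qR).
$$
Thus $M_R(x)\le M_K(x)$ and $|K|\le|B(x,qR)|$. Also, $K\cap\Omega$ has diameter at most $8\sqrt d\,R$. Lemma 3 yields
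$$
\int_{B(z,R)}\frac{\sqrt{1+M_R(x)}}{|B(x,qR)|}\,dx\le56d^{5/2}R. \tag{7}
$$

Now, given $x$, draw $z$ uniformly from $B(x,R)$. Let $\psi$ be the density of $\mathcal N(0,2R^2I)$, and set
$$
\Xi=\frac{\psi(z)}{\nu(x)}\,\frac{|B(x,R)|}{|B(x,qR)|}\sqrt{1+M_R(x)}.
$$
The joint density of $(x,z)$ is $\nu(x)\mathbf 1\{D(x,z)<R\}/|B(x,R)|$. Integrating first in $x$ and using (7), we find $\mathbb E\Xi\le56d^{5/2}R$.

Since $|z|^2\le2|x|^2+2R^2$ and $R\ge1$,
$$
\log\frac{\nu(x)}{\psi(z)}
\le t+\frac d2\log(2R^2)-\frac{|x|^2}2+\frac{|z|^2}{4R^2}
\le t+\frac d2\log(2R^2)+\frac12.
$$
Jensen's inequality, $\mathbb E\log\Xi\le\log\mathbb E\Xi$, now gives
$$
\tfrac12G(R)\le F(qR)-F(R)+t+C\log2R. \tag{8}
$$

*Step 3: iteration.* We use the hole-filling device of elliptic regularity theory [17]. Combining (6) and (8), and collecting the terms in $F(R)$, gives
$$
F(R)\le\theta\big(F(qR)+t+C\log2R\big),\qquad\theta=\frac{2d}{2d+1}.
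$$
By Step 1, $\theta^jF(q^jR)\to0$ as $j\to\infty$. The scenario-dependent constants therefore disappear on iteration:
$$
F(R)\le\sum_{j\ge0}\theta^{j+1}\big(t+C\log(2q^jR)\big)\le C(t+\log2R).
$$
Here we used $\sum_j\theta^{j+1}=2d$ and $\sum_jj\theta^{j+1}=4d^2$. Substitution into (8) gives $G(R)\le C_1(t+\log2R)$, with $C_1$ independent of $E$.

If the event in the proposition had probability greater than $e^{-t}$, we could take it as $E$. This would contradict the bound on $G(R)$. ∎

**Corollary 1 (Global comparison).** *There are an exponent $a\le C$ and a function $T(x)\ge1$, with $\log T$ controlled, such that*
$$
\|x'-x\|_x\le T(x)\big(1+D(x,x')\big)^a\qquad\text{for all }x'\in\Omega. \tag{9}
$$
*In particular, $|B(x,R)|\le V(x)T(x)^d(1+R)^{ad}$.*

*Proof.* For each $j\ge0$, apply Proposition 1 with $R=2^j$ and with $t+j+1$ in place of $t$. Outside an event of probability at most $e^{-t}$,
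$$
\log\big(1+M_{2^j}(x)\big)\le C_1(t+2j+2)\qquad\text{for all }j.
$$
Given $x'$, the least $j\ge0$ with $2^j>D(x,x')$ satisfies $j\le1+\frac32\log(1+D)$. By Lemma 1(b),
$$
\|x'-x\|_x\le e^{C_1(t+4)}(1+D)^{3C_1+1}.
$$
Take $a=3C_1+1$, and let $T(x)\ge1$ be the smallest value for which (9) holds. ∎

### D. Mean, Covariance and Entropy of the Posterior

Let $w_k=(y_k-u_k(x))/\sigma_k$, and regard $w=(w_k)$ as a vector in $\mathbb R^{2n}$. We need two standard properties of the noise, which are verified in the Appendix:
$$
\mathbb E\big[e^{|w_k|^2/4}\mid x\big]\le c, \tag{10}
$$
$$
\int\sqrt{p(y\mid x)p(y\mid x')}\,dy\le\exp\left(-\frac{D(x,x')^2-|x-x'|^2}{40}\right). \tag{11}
$$

**Lemma 4 (Local flatness).** *For $0<s\le\frac12$, let*
$$
O_s=\sup_{\|v\|_x\le s}\big|\log f_y(x+v)-\log f_y(x)\big|.
$$
*Then $O_s/s$ is controlled, uniformly in $s$. The variable $\log\big(f_y(x)V(x)\big)$ is also controlled.*

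*Proof.* Condition on $x$, and put $\Delta_k(v)=(u_k(x+v)-u_k(x))/\sigma_k$. By (2),
$$
\log\frac{f_y(x+v)}{f_y(x)}=-x\cdot v+w\cdot\Delta(v)-\tfrac12D(x,x+v)^2. \tag{12}
$$
By symmetry, $\mathbb Ey_k=\alpha_ku_k(x)$ with $0\le\alpha_k\le1$. Therefore
$$
\mathbb Ew_k\cdot\Delta_k=(1-\alpha_k)|\Delta_k|^2/2,
$$
and $0\le\mathbb Ew\cdot\Delta\le D^2/2$. Lemma 1(a) gives $D\le4s$, so
$$
O_s\le s|x|+8s^2+\sup_{\|v\|_x\le s}|\Gamma(v)|,\qquad
\Gamma(v)=(w-\mathbb Ew)\cdot\Delta(v).
$$

By (10), independence and Lemma 1(a), the increment $\Gamma(v)-\Gamma(v')$ has sub-Gaussian norm at most $c\|v-v'\|_x$. Dudley's inequality [18, Thm. 8.1.6] bounds the oscillation of such a process, with probability at least $1-2e^{-t}$, by
$$
c\left(\int_0^\infty\sqrt{\log N(\eta)}\,d\eta+\sqrt t\,\operatorname{diam}\right).
$$
Here $N(\eta)$ and $\operatorname{diam}$ are the covering number and diameter of its index set. For a norm ball of radius $s$, we have $N(\eta)\le(3s/\eta)^d$ when $\eta<s$, and $N(\eta)=1$ otherwise. As $\Gamma(0)=0$, we obtain $\sup|\Gamma|\le cs(\sqrt d+\sqrt t)$. This proves the first claim.

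Integrating the posterior over $\{x+v:\|v\|_x\le\frac12\}$ gives
$$
1\ge f_y(x)e^{-O_{1/2}}2^{-d}V(x),
$$
which proves the second. ∎

The next lemma excludes distant posterior mass. It combines Hellinger affinities with volume growth, in the spirit of posterior contraction theory [19].

**Lemma 5 (Spread of the posterior).** *Given $y$, draw $x'$ from $f_y$ independently of $x$. Then $D(x,x')^2$ is controlled.*

*Proof.* Fix $t\ge0$. Call $(x,y)$ *regular* if
$$
f_y(x)V(x)\le e^t,\qquad T(x)\le e^t,\qquad|x|^2\le t.
$$
The pairs $(x,y)$ and $(x',y)$ have the same law. By Corollary 1 and Lemma 4, each fails to be regular with probability at most $2e^{-t/C}$.

The joint density of $(x,x',y)$ is
$$
p(y)f_y(x)f_y(x')=\sqrt{\varphi(x)\varphi(x')\,p(y\mid x)p(y\mid x')}\,\sqrt{f_y(x)f_y(x')}.
$$
When both pairs are regular, the last factor is at most $e^t/\sqrt{V(x)V(x')}$, and $|x-x'|^2\le4t$.

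Integrate in $y$ using (11). Then bound the geometric mean of $\varphi(x)/V(x)$ and $\varphi(x')/V(x')$ by their arithmetic mean. By symmetry,
$$
\mathbb P(\text{both regular},\,D\ge R)
\le e^{2t}\int_{T(x)\le e^t}\frac{\varphi(x)}{V(x)}\int_{D(x,x')\ge R}e^{-D^2/40}\,dx'\,dx.
$$
Split the inner integral into shells $j\le D<j+1$. Corollary 1 bounds it by
$$
V(x)\,e^{dt-R^2/80}\sum_{j\ge0}(j+2)^{ad}e^{-j^2/80}\le V(x)\,e^{C+dt-R^2/80}.
$$
Choosing $t=R^2/(160(d+2))$ gives
$$
\mathbb P(D\ge R)\le4e^{-R^2/C}+e^{C-R^2/160},
$$
as required. ∎

*Proof of Theorem 1.* With $x'$ as in Lemma 5, define $S\ge1$ by
$$
S^2=\max\Big\{1,\ \mathbb E\big[\|x'-x\|_x^2\mid x,y\big]\Big\}.
$$
By (9), $S^2\le T(x)^2\,\mathbb E[(1+D)^{2a}\mid x,y]$. Lemma 5 gives $\mathbb E(1+D)^{2a}\le e^C$, so $\log S$ is controlled. Jensen's inequality gives $\|\mu-x\|_x\le S$, which proves claim 3.

Standardise the two draws as $\xi=\Sigma^{-1/2}(x-\mu)$ and $\xi'=\Sigma^{-1/2}(x'-\mu)$. Let $\tilde f_y$ be their conditional density, which has mean zero and covariance $I$. For any vector $z$,
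$$
\Sigma^{1/2}z=\mathbb E\big[(x'-x)(\xi'\cdot z)\mid x,y\big].
$$
The Cauchy–Schwarz inequality yields
$$
\|\Sigma^{1/2}z\|_x\le S|z|. \tag{13}
$$
This is the upper bound in claim 2.

Let $U=\{z:\|\Sigma^{1/2}z\|_x\le1\}$. By (13), this convex body contains the ball of radius $1/S$. A change of variables gives
$$
\tilde f_y(\xi)\,|U|=f_y(x)V(x). \tag{14}
$$
Consequently,
$$
\log\tilde f_y(\xi)\le\log\big(f_y(x)V(x)\big)+d\log S-\log\omega_d,
$$
and the left-hand side is controlled. So is
$$
\operatorname{NG}(f_y)=\mathbb E\big[\log\tilde f_y(\xi)\mid y\big]+\tfrac d2\log(2\pi e).
$$
This proves claim 1 and the bound in expectation.

For the remaining inequality, observe that
$$
\mathbb E\frac{(1+|\xi|^2)^{-d}}{\tilde f_y(\xi)}=\int(1+|z|^2)^{-d}\,dz\le\pi^d,
\qquad\mathbb E|\xi|^2=d.
$$
Hence $-\log\tilde f_y(\xi)$ is controlled. By (14) and Lemma 4, $\log|U|$ is controlled too.

If $z\in U$, then $U$ contains the cone with apex $z$ over the central $(d-1)$-dimensional ball of radius $1/S$ orthogonal to $z$. Thus
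$$
|z|\le d\,|U|\,S^{d-1}/\omega_{d-1}.
$$
The logarithm of the right-hand side is controlled, which proves the lower bound in claim 2. The three claims hold simultaneously after enlarging $C$ and taking $t=\log(1/\delta)$. ∎

## IV. Applications of the Bounds in Tracking

### A. Gaussian Sums and Monitoring by Moments

Moment monitors and Gaussian sums are both proposed in [3]. For the exact Cartesian posterior, the number of moments and the number of components can each be fixed before the scenario is known. We write TV for total variation distance.

**Theorem 2 (Finite description of the posterior).** *Fix $d$ and $0<\varepsilon<\frac12$. There are a list of at most $\varepsilon^{-C}$ Gaussian densities and an integer $N$, both depending only on $d$ and $\varepsilon$, with the following property. In every scenario of Section II-A, with probability at least $1-\varepsilon$:*

1. *the standardised posterior $\tilde f_y$ is within TV distance $\varepsilon$ of a mixture of the listed densities;*
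2. *if every moment of $\tilde f_y$ of order at most $N$ is within $1/N$ of the corresponding moment of $\varphi$, then $\operatorname{TV}(f_y,\mathcal N(\mu,\Sigma))\le\varepsilon$.*

*Proof.* Let $0<s\le\frac12$ and $|z|\le s^2$. If $S\le1/s$, then (13) gives $\|\Sigma^{1/2}z\|_x\le s$. Therefore
$$
\operatorname{TV}\big(\tilde f_y,\tilde f_y(\cdot+z)\big)
=\mathbb E\left[\left(1-\frac{\tilde f_y(\xi+z)}{\tilde f_y(\xi)}\right)_+\,\middle|\,y\right]
\le\mathbb E\big[O_s+\mathbf 1\{S>1/s\}\mid y\big].
$$
The final expression does not depend on $z$, and its mean is at most $Cs+2s^{1/C}$.

Choose $s=\varepsilon^{C}$, with a larger $C$, so that this mean is at most $\varepsilon^2/8$ and $s\le\varepsilon/4$. By Markov's inequality, with probability at least $1-\varepsilon$, every shift of length at most $s^2$ changes $\tilde f_y$ by at most $\varepsilon/8$ in TV.

Let $\gamma=\mathcal N(0,\eta^2I)$, where $\eta=s^2\sqrt{\varepsilon/(8d)}$. It has mass at most $\varepsilon/8$ outside the ball of radius $s^2$. On the event just described,
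$$
\operatorname{TV}(\tilde f_y,\tilde f_y*\gamma)\le\varepsilon/4. \tag{15}
$$

For claim 1, note that $\tilde f_y$ has mass at most $\varepsilon/4$ outside the ball of radius $2\sqrt{d/\varepsilon}$. This ball has an $\varepsilon\eta$-net with at most $\varepsilon^{-C}$ points. Move the mass of $\tilde f_y$ to its nearest net points and convolve with $\gamma$. A shift of length at most $\varepsilon\eta$ changes $\gamma$ by at most $\varepsilon/2$ in TV. Together with (15), the total error is at most $\varepsilon$.

For claim 2, choose $N$ so that every law $Q$ satisfying the moment condition has $\operatorname{TV}(Q*\gamma,\varphi*\gamma)\le\varepsilon/4$. Such an $N$ exists. Otherwise, a sequence of counterexamples $Q_N$ would converge weakly to $\varphi$ by the method of moments. The densities $Q_N*\gamma$ would then converge pointwise to $\varphi*\gamma$, and hence in TV by Scheffé's lemma.

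Finally, $\operatorname{TV}(\varphi*\gamma,\varphi)\le\eta\sqrt d\le\varepsilon/4$. The triangle inequality and (15) complete the proof. ∎

### B. Choice of Manoeuvre and Prior

Ownship paths are often ranked by a determinant of the information matrix. Its relation to mutual information is classical in the large-sample limit [20], and non-asymptotic upper bounds on mutual information are given in [21]. We obtain a two-sided estimate.

**Corollary 2 (Information gained along a path).** *In every scenario, the mutual information satisfies*
$$
\big|\mathcal I(x;y)+\mathbb E\log V(x)\big|\le C.
$$
*In particular, $\mathcal I(x;y)\ge\frac12\mathbb E\log\det(I+J(x))-C$.*

*Proof.* We have $\mathcal I(x;y)=\mathbb E\log f_y(x)+\frac d2\log(2\pi e)$. The variable $\log(f_y(x)V(x))$ is controlled by Lemma 4. Its negative is also controlled, by (14), the bound $|U|\ge\omega_dS^{-d}$, and the control of $-\log\tilde f_y(\xi)$. Its expectation is therefore at most $C$ in absolute value. The last claim follows from $V\le\omega_d\det(I+J)^{-1/2}$. ∎

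Thus, in any class of predetermined paths, one that minimises $\mathbb E\log V$ is within $2C$ nats of the most informative.

An ownship may also decide whether to turn again after inspecting its measurements, as suggested in [3]. The cost is governed by the entropy of these decisions.

**Corollary 3 (Feedback).** *Suppose that the geometry of each measurement is a function of the earlier measurements. Suppose also that the executed scenario belongs to a countable family with common $n$ and $d$, and that its index has Shannon entropy $H$. Then $\mathbb E\operatorname{NG}(f_y)\le C(1+H)$.*

*Proof.* Let $E_j$ be the set of measurement sequences that lead to scenario $j$, and let $p_j$ be its probability. On $E_j$, the joint density of $(x,y)$ equals that of the predetermined scenario $j$. The posteriors therefore agree there, and $E_j$ has probability $p_j$ in both models.

In the predetermined scenario, $\mathbb Ee^{\operatorname{NG}/C}\le2$. Jensen's inequality gives $\mathbb E[\operatorname{NG}\mid E_j]\le C\log(2/p_j)$. Average over $j$. ∎

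A weaker conclusion holds for non-Gaussian priors. It covers a non-degenerate Gaussian prior in LPC, which has finite divergence from a Cartesian Gaussian.

**Corollary 4 (Other priors).** *Draw $x$ from a prior $\nu$ with $\operatorname{KL}(\nu\|\varphi)\le\kappa$, and let $f^\nu_y$ be its posterior. Compute $\mu$ and $\Sigma$ from the Gaussian prior as before. For each $\delta>0$, there is $\Lambda=\Lambda(d,\kappa,\delta)$ such that, in every scenario and with probability at least $1-\delta$,*
$$
\|\mu-x\|_x\le\Lambda,\qquad f^\nu_y(x)\le\Lambda\,\mathcal N(x;\mu,\Sigma).
$$

*Proof.* The divergence between the two joint laws of $(x,y)$ is at most $\kappa$. By data processing, an event of probability at most $\eta$ under the Gaussian prior has probability at most $(\kappa+\log2)/\log(1/\eta)$ under $\nu$.

The proof of Theorem 1 bounds $\|\mu-x\|_x$ and $\log\tilde f_y(\xi)+|\xi|^2/2$ from above in probability, uniformly over scenarios. These bounds therefore persist under $\nu$. The second quantity differs by a constant from $\log(f_y(x)/\mathcal N(x;\mu,\Sigma))$.

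Under $\nu$, the variable $\log(f^\nu_y(x)/f_y(x))$ has mean at most $\kappa$, by the chain rule. Its negative part has mean at most $1$. Markov's inequality finishes the proof. ∎

### C. Targets with Process Noise

The simulations in [3] use a target with white-noise acceleration. Its sampled positions and current state form a Gaussian vector, so (1) applies with $d\le2n+4$. The constant in Theorem 1 then grows polynomially in $n$. For the current state, a direct argument does much better, although it does not remove $n$ entirely.

**Theorem 3 (Low-dimensional marginals).** *Let $L:\mathbb R^d\to\mathbb R^p$ be linear and onto. In every scenario, the posterior law of $Lx$ satisfies*
$$
\mathbb E\operatorname{NG}(Lx\mid y)\le c\,p\log(n+d).
$$
*In particular, with a Gaussian initial state and white-noise acceleration, the current Cartesian state has expected non-Gaussianity at most $c\log(2n)$. This bound does not depend on the process noise intensity, the scales $\sigma_k\le1$, or the predetermined ownship path.*

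*Proof.* Put $Q=1+|x|+|w|$, and let $Q'$ be the same quantity for $(x',y)$. By (10), $\mathbb EQ^4\le c(n+d)^2$. The triangle inequality gives $1+D(x,x')\le Q+Q'$. Lemma 1(b) and (5) then give
$$
\|x'-x\|_x\le(1+M_*(x))(Q+Q')^2.
$$
By (5) and Jensen's inequality, $\mathbb E\log S\le c\log(n+d)$.

Applying the Cauchy–Schwarz inequality to (12) gives $O_s\le4sQ$. Set $h=1/(4QS)$, which is a function of $(\xi,y)$. By (13),
$$
\tilde f_y(\xi+z)\ge\tilde f_y(\xi)/e\quad\text{for }|z|\le h,
\qquad\mathbb E\log(1/h)\le c\log(n+d). \tag{16}
$$

Fix $y$. The vector $Lx$ is an invertible affine image of the orthogonal projection $\chi$ of $\xi$ onto a $p$-dimensional subspace. This projection has identity covariance. Let $g_y$ be its density, and define
$$
h_*=\exp\big(-2\,\mathbb E[\log(1/h)\mid\chi,y]\big).
$$
By Markov's inequality, $h\ge h_*$ with probability at least $\frac12$, given $(\chi,y)$.

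Integrate (16) over the coordinates orthogonal to the subspace. For every $z$ in the subspace with $|z|\le h_*$, we obtain $g_y(\chi+z)\ge g_y(\chi)/(2e)$. Since $g_y$ integrates to one, $g_y(\chi)\le2e/(\omega_ph_*^p)$. Hence
$$
\mathbb E\operatorname{NG}(Lx\mid y)
\le\frac p2\log(2\pi e)+\log\frac{2e}{\omega_p}+2p\,\mathbb E\log\frac1h.
$$
The result follows from (16), $\omega_p\ge(2/\sqrt p)^p$ and $p\le d$. ∎

## V. Conclusions and Future Work

For a constant-velocity target with a Gaussian Cartesian prior and the bearing errors (2), no predetermined ownship path can make the expected non-Gaussianity of the posterior exceed an absolute constant. Close passes, unobservable legs and arbitrarily precise bearings are all included. At fixed confidence, the norm (3) gives the posterior covariance up to universal factors. In LPC, by contrast, a single turn can create arbitrarily large non-Gaussianity.

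These results show that the posterior always has a description of bounded size at a given tolerance and confidence. They do not show that an existing recursive filter finds that description. Constructing such a filter, with bounded memory and a guarantee uniform over scenarios, is a natural next step.

Our constants are too large to serve as operational thresholds. The best dependence on $d$ lies between linear and polynomial. The moment order in Theorem 2 comes from a compactness argument, and we have not shown that four moments suffice.

Finally, for white-noise acceleration we have proved only a logarithmic bound in the number of bearings. Whether the current state in that model also obeys a constant bound remains open.

## Appendix: Supplemental Details for Section III-D

*1. Proof of (10).* For $|\theta|\le\pi$, we have $2|\theta|/\pi\le|e^{i\theta}-1|\le|\theta|$. Since $\sigma_k\le1$,
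$$
\mathbb E\big[e^{|w_k|^2/4}\mid x\big]
\le\frac{\int_{\mathbb R}e^{-\theta^2/(\pi^2\sigma_k^2)}\,d\theta}{\int_{-\sigma_k}^{\sigma_k}e^{-\theta^2/(2\sigma_k^2)}\,d\theta}.
$$
The right-hand side is finite and does not depend on $\sigma_k$.

*2. Proof of (11).* Consider one measurement, with $\lambda=\sigma_k^{-2}\ge1$ and lines of sight $u,u'$. Its density is $e^{\lambda\,y\cdot u}/(2\pi I_0(\lambda))$, where $I_0$ is the modified Bessel function. The affinity of the two densities is therefore $I_0(\lambda b)/I_0(\lambda)$, where
$$
b=|u+u'|/2\le1-|u-u'|^2/8.
$$
The function $\log I_0$ is convex and vanishes at zero, and $I_0(1)\ge5/4$. Hence
$$
\log I_0(\lambda b)\le b\log I_0(\lambda),\qquad
\log I_0(\lambda)\ge\lambda\log I_0(1)\ge\lambda/5.
$$
The affinity is thus at most $\exp(-\lambda|u-u'|^2/40)$. Multiplying over the measurements proves (11).
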